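# The Strong Converse Exponent of Causal Successive Refinement: Exact for Conditionally Independent Side Information and near Regular Boundary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-user successive refinement with causal decoder side information over finite alphabets. Zhou and Hero proved that, outside the rate-distortion region, the probability of meeting all distortion levels decays exponentially, and they asked for the exact exponent. We show that a single-letter convex program gives the exact exponent in two settings, with a converse valid at every blocklength. The first is side information that is conditionally independent given the source, at all rates and for every $k$. This settles the case $k=1$. The second is dependent side information whose support does not depend on the source letter, near every regular boundary point of positive dispersion. For all sources we determine the exponent within a factor of two, by a converse whose exponent is at least twice that of Zhou and Hero. Some restriction on exactness is necessary: the formula can fail for two users, and the general problem contains, to any accuracy, the correct-decoding exponent of an arbitrary $(k-1)$-receiver broadcast channel. The achievability statements assume a feasibility condition on the distortion levels, which is automatic when every source letter has a zero-distortion reproduction.

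## I. Introduction

In the $k$-user causal successive refinement problem, a memoryless source $X^n$ is described by messages $S_1,\ldots,S_k$. User $j$ receives the first $j$ messages and observes its own side information one letter at a time. It must reproduce $X_i$ after seeing $Y_{j,1},\ldots,Y_{j,i}$. The system succeeds if every user meets its distortion level.

Maor and Merhav [2] found the rate-distortion region for two users. Zhou and Hero [1] showed, for every $k$, that the success probability is at most $(2k+3)\exp(-nF)$, where $F>0$ outside the region. They left the exact exponent open. We determine it for a large class of sources and operating points, and we identify the obstruction in general.

### A. Related Works

Causal decoder side information was introduced by Weissman and El Gamal [3], whose problem is the case $k=1$. Exact strong converse exponents are classical for lossy source coding [4, Problem 9.6] and channel coding [5]. The bound of [1] uses Oohama's method [6].

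Our converses condition the source on success, following Gu and Effros [7] and Tyagi and Watanabe [8]. With this method, Takeuchi and Watanabe [9] found the exact exponent of the one-helper problem, and Watanabe [10] that of the Wyner–Ziv problem. We borrow from [10] the idea of single-letterizing the divergence separately with and without the rate. Both problems have one decoder and non-causal side information.

The closest formula is that of Wu and Joudeh [11] for remote source coding. For $k=1$, our exponent is their expression with Shannon strategies [12] as reproduction letters. Their converse would cover decoders that ignore past side information, but not general causal decoders.

Our achievability proof combines successive covering [13] with the usual step of guessing part of the index. The dual inequalities in Section V are analogous to those of Kostina and Tuncel [14], and our support condition resembles one of Kostina and Verdú [15]. Appendix C signals in one block about the source in the next, as in Gossner, Hernández and Neyman [16].

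### B. Main Contribution and Challenges

We define two finite convex programs $\underline E\le\overline E$. For distortion levels that are admissible in the sense of Section II-A, the true exponent $E$ satisfies the following.

1. For every source, $2F\le\underline E\le E\le\overline E\le2\underline E$ (Lemma 2 and Theorem 3).
2. If $Y_1,\ldots,Y_k$ are conditionally independent given $X$, then $E=\overline E$ at all rates (Theorem 4).
3. If the support of the side information does not depend on the source letter, then $E=\overline E$ near every regular boundary point of positive dispersion (Theorem 5). For two users and almost every such source and distortion measure, regularity fails for only finitely many second-stage slopes (Corollary 6).
4. In general $E<\overline E$ is possible, and approximating $E$ is at least as hard as approximating the correct-decoding exponent of a broadcast channel (Theorem 7).

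The main difficulty is that the side information is not memoryless once we condition on success. It can then depend on a later message, and so inform an earlier user about future source letters. Item 4 shows that codes can exploit this. For item 3 we must show that, near the boundary, such signalling always costs at least as much as it gains.

## II. Problem Formulation and Existing Results

### Notation

Logarithms are natural, $[k]=\{1,\ldots,k\}$, and $[a]^+=\max\{a,0\}$. We write $\mathbf Y=(Y_1,\ldots,Y_k)$, $Y_{[j]}=(Y_1,\ldots,Y_j)$ and $Y_{>j}=(Y_{j+1},\ldots,Y_k)$, and similarly for other letters. Superscripts on random variables refer to time.

For a reference kernel $\kappa$ whose input is a function of $B$, let
$$\mathsf D(A|B\|\kappa):=\mathbb E\log\frac{\Pr(A|B)}{\kappa(A|B)}.$$
This is convex in the joint law, obeys the chain rule, and satisfies
$$\mathsf D(A|BB'\|\kappa)=\mathsf D(A|B\|\kappa)+I(A;B'|B).\tag{1}$$
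A reference written as $P$ is the law of $A$ under the true source, given the source and side-information letters listed in $B$. The letter $K$ denotes constants that may change from line to line and never depend on the code or on $n$.

### A. Problem Formulation

The pairs $(X_i,\mathbf Y_i)$ are i.i.d. with law $P_{X\mathbf Y}$. All alphabets are finite, and every letter of $\mathcal X$ and of each $\mathcal Y_j$ has positive probability. Let $W=P_{\mathbf Y|X}$, and let $\mathcal Y$ be the support of $\mathbf Y$. User $j$ has a distortion measure $d_j:\mathcal X\times\hat{\mathcal X}_j\to[0,\infty)$.

**Definition 1.** A code of length $n$ and link rates $r_1,\ldots,r_k\ge0$ consists of encoders $S_j=f_j(X^n)\in[M_j]$ with $\log M_j\le nr_j$, and decoders
$$\hat X_{j,i}=\phi_{j,i}(S_{[j]},Y_j^i).\tag{2}$$

Let $R_j=r_1+\cdots+r_j$ and $z=(R_1,\ldots,R_k,D_1,\ldots,D_k)$. The success probability of a code operating at $z$ is
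$$\mathrm P_{\mathrm c}:=\Pr\Big\{\frac1n\sum_i d_j(X_i,\hat X_{j,i})\le D_j\text{ for all }j\Big\}.$$

Call $z$ *admissible* if $0\le R_1\le\cdots\le R_k$, all $D_j\ge0$, and there is a pmf $\pi$ on $\mathcal X$ such that each sum $\sum_x\pi(x)\min_{\hat x}d_j(x,\hat x)$ is either zero or less than $D_j$. The last condition always holds if $\min_{\hat x}d_j(x,\hat x)=0$ for all $x,j$. For admissible $z$, the strong converse exponent is
$$E(z):=\lim_{n\to\infty}-\frac1n\log\max_{\text{codes}}\mathrm P_{\mathrm c}.\tag{3}$$
The limit exists by Fekete's lemma, because codes can be concatenated and the maximum is positive for large $n$ (Section IV-C).

### B. Existing Results

Let $\mathcal U_j$ be the finite set of maps $u_j:\mathcal Y_j\to\hat{\mathcal X}_j$, called strategies. Let $\mathcal R\subset\mathbb R^{2k}$ be the closed convex set of $z$ for which some $\mathbf U$ with $\mathbf U-X-\mathbf Y$ satisfies
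$$I(X;U_{[j]})\le R_j,\qquad \mathbb E\,d_j(X,U_j(Y_j))\le D_j,\qquad j\in[k].\tag{4}$$
For nondecreasing $R_j$, this is the region of [1], [2] written with strategies and cumulative rates.

In terms of link rates, the exponent of [1] is
$$F(z)=\sup_{\theta,\mu,\alpha,\beta}\frac{\inf_Q\{-\log\mathbb E_Q\exp(-\theta\omega_Q)\}-\theta\mu\sum_j(\alpha_jr_j+\beta_jD_j)}{1+(2k+2)\theta+2\theta\mu\sum_j\alpha_j}.\tag{5}$$
The parameters are nonnegative, with $\sum_j(\alpha_j+\beta_j)=1$. The law $Q$ is that of $(X,\mathbf Y,A_{[k]},\hat X_{[k]})$ with finite auxiliaries $A_j$; it is noted in [1] that bounded alphabets suffice. The function $\omega_Q$ combines log-likelihood ratios and distortions. We need only the fact that, if each $\hat X_j$ is a function of $(A_{[j]},Y_j)$, then
$$\begin{aligned}\mathbb E_Q\omega_Q={}&\mathsf D(X\|P)+\mathsf D(\mathbf Y|XA_{[k]}\|W)+\mu\alpha_1\mathsf D(X|A_1\|P)\\&+\mu\sum_{j\ge2}\alpha_jI(X;A_j|A_{[j-1]})+\mu\sum_j\beta_j\mathbb E\,d_j(X,\hat X_j).\end{aligned}\tag{6}$$

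**Theorem 1 (Zhou and Hero [1]).** *Every code satisfies $\mathrm P_{\mathrm c}\le(2k+3)\exp(-nF(z))$, and $F(z)>0$ exactly when $z\notin\mathcal R$.*

## III. Main Results

### A. Preliminaries

Let $\mathcal Q$ be the compact convex set of laws $Q$ of $(X,\mathbf U,\mathbf Y)$ with $Q_{X\mathbf Y}\ll P_{X\mathbf Y}$. For $Q\in\mathcal Q$ define
$$\begin{aligned}C&:=\mathsf D(X\|P)+\mathsf D(\mathbf Y|X\mathbf U\|W),&\delta_j&:=\mathbb E\,d_j(X,U_j(Y_j)),\\I_j&:=I(X;U_{[j]}),&L_j&:=I(Y_{[j]};\mathbf U|XU_{[j]}).\end{aligned}\tag{7}$$
The term $L_j$ measures what the first $j$ side informations reveal about later strategies. With $\min\emptyset=\infty$, set
$$\overline E(z):=\min_{Q\in\mathcal Q:\ \delta_j\le D_j\ \forall j}\Big\{C+\max_j[I_j-R_j]^+\Big\},\tag{8}$$
$$\underline E(z):=\min_{Q\in\mathcal Q:\ \delta_j\le D_j\ \forall j}\Big\{C+\max_j[I_j-L_j-R_j]^+\Big\}.\tag{9}$$
Both are convex programs, since (1) and the chain rule give
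$$C+I_j=\mathsf D(X|U_{[j]}\|P)+\mathsf D(\mathbf Y|X\mathbf U\|W),\tag{10}$$
$$C+I_j-L_j=\mathsf D(XY_{[j]}|U_{[j]}\|P)+\mathsf D(Y_{>j}|XY_{[j]}\mathbf U\|P).\tag{11}$$

Let $\Xi$ be the set of $\xi=(\rho,\lambda)\in[0,\infty)^{2k}$ with $\rho_0:=1-\sum_{j=1}^k\rho_j\ge0$, and define
$$\Omega(\xi):=\min_{Q\in\mathcal Q}\Big\{C+\sum_{j=1}^k(\rho_jI_j+\lambda_j\delta_j)\Big\}.\tag{12}$$
Define a tilted channel by
$$\widetilde W(\mathbf y|x,\mathbf u):=W(\mathbf y|x)\exp\Big(g_\lambda(x,\mathbf u)-\sum_j\lambda_jd_j(x,u_j(y_j))\Big),\tag{13}$$
where $g_\lambda$ makes it sum to one. For any random variable $V$ that determines $\mathbf U$,
$$\mathsf D(\mathbf Y|XV\|W)+\sum_j\lambda_j\delta_j=\mathsf D(\mathbf Y|XV\|\widetilde W)+\mathbb E\,g_\lambda(X,\mathbf U).\tag{14}$$
Consequently, with $U_{[0]}$ empty,
$$\Omega(\xi)=\min_{Q_{X\mathbf U}}\Big\{\sum_{j=0}^k\rho_j\mathsf D(X|U_{[j]}\|P)+\mathbb E\,g_\lambda(X,\mathbf U)\Big\}.\tag{15}$$

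**Lemma 2.** *The following hold, with $0\le R_1\le\cdots\le R_k$ in (iii) and (iv).*

*(i) $\overline E(z)=\sup_{\xi\in\Xi}\{\Omega(\xi)-\xi\cdot z\}$.*

*(ii) For every $\xi\in\Xi$,*
$$\Omega(\xi)-\xi\cdot z\le\Big(1+\sum_{j=1}^k\rho_j\Big)\underline E(z).\tag{16}$$
*Hence $\underline E\le\overline E\le2\underline E$. Both functions vanish exactly on $\mathcal R$.*

*(iii) $\underline E(z)=\overline E(z)$ if*
$$Y_{[j]}-X-Y_{>j}\quad\text{for every }j<k\text{ with }R_{j+1}>R_j.\tag{17}$$

*(iv) $\underline E(z)\ge2F(z)$.*

The proof is in Section VI.

To describe the boundary of $\mathcal R$, let $\nu=(\alpha,\beta)\in[0,\infty)^{2k}$ have entries summing to one. Put $\bar d_j(x,u_j)=\sum_{\mathbf y}W(\mathbf y|x)d_j(x,u_j(y_j))$, and consider
$$\min_{Q_{\mathbf U|X}}\Big\{\sum_j\alpha_jI(X;U_{[j]})+\mathbb E\,c(X,\mathbf U)\Big\},\qquad X\sim\pi.\tag{18}$$
For $\pi=P_X$ and $c=c_\nu:=\sum_j\beta_j\bar d_j$, the value is $h(\nu):=\min_{z\in\mathcal R}\nu\cdot z$, and we call the minimizers *optimal test channels*. We call $\nu$ a *normal* at $z^0\in\mathcal R$ if $\nu\cdot z^0=h(\nu)$.

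**Definition 2.** The vector $\nu$ has *positive dispersion* if, under $Q=P_XQ_{\mathbf U|X}W$ for some optimal test channel, the random variable
$$\jmath:=\sum_j\Big(\alpha_j\log\frac{Q(X|U_{[j]})}{P_X(X)}+\beta_jd_j(X,U_j(Y_j))\Big)$$
has positive variance. It is *regular* if $\alpha_j>0$ for all $j\ge2$ and at least one of the following holds.

- **(A)** The optimal test channel is unique. Moreover, for all data in (18) close enough to $(P_X,\alpha,c_\nu)$, every minimizer uses only values of $\mathbf U$ that this channel uses.
- **(B)** $k=2$ and, with $s=\beta_2/\alpha_2$, every family of at most $|\mathcal X|+1$ of the vectors $v_u=(\exp(-s\bar d_2(x,u)))_{x\in\mathcal X}$, $u\in\mathcal U_2$, is affinely independent.

### B. Main Results

**Theorem 3.** *For every source, every $k$ and every $n$, every code satisfies*
$$\mathrm P_{\mathrm c}\le\exp(-n\underline E(z)).$$
*For admissible $z$, we have $\underline E(z)\le E(z)\le\overline E(z)$. The upper bound is achieved by decoders that ignore past side information.*

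The proof is in Section IV. By Lemma 2(iv), this removes the prefactor in Theorem 1 and at least doubles the exponent, under the same hypotheses. Together with Lemma 2(iii), it gives our first exact result.

**Theorem 4.** *If (17) holds, every code satisfies $\mathrm P_{\mathrm c}\le\exp(-n\overline E(z))$. If $z$ is also admissible, then $E(z)=\overline E(z)$.*

Condition (17) holds at all rates when the $Y_j$ are conditionally independent given $X$. It also holds for every source when $R_1=\cdots=R_k$, that is, when all users share one message. In particular, for the Weissman–El Gamal problem and admissible $(R,D)$,
$$E(R,D)=\min_{Q:\ \mathbb E d(X,U(Y))\le D}\big\{\mathsf D(XY\|P)+I(U;Y|X)+[I(U;X)-R]^+\big\}.$$

The next result needs no Markov condition. It is proved in Section V.

**Theorem 5.** *Let $z^0$ be a boundary point of $\mathcal R$ at which every normal has positive dispersion.*

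*(i) $\overline E(z)/\underline E(z)\to1$ as $z\to z^0$ through points with $0<\underline E(z)<\infty$.*

*(ii) Suppose also that $W(\mathbf y|x)>0$ on $\mathcal X\times\mathcal Y$ and that every normal at $z^0$ is regular. Then there is a neighborhood of $z^0$ in which every code, of any length, satisfies $\mathrm P_{\mathrm c}\le\exp(-n\overline E(z))$. At admissible points of this neighborhood, $E(z)=\overline E(z)$.*

The set $\mathcal Y$ need not be a product, so (ii) allows, for example, $Y_1=\cdots=Y_k$. For two users, regularity is generic (Appendix B).

**Corollary 6.** *Let $k=2$. For Lebesgue-almost every $(P_{X\mathbf Y},d_2)$ with $P_{X\mathbf Y}$ positive on $\mathcal X\times\mathcal Y$, there is a finite set $\Sigma$ with the following property. For every $d_1$, the conclusion of Theorem 5(ii) holds at each boundary point whose normals all have positive dispersion, $\alpha_2>0$ and $\beta_2/\alpha_2\notin\Sigma$.*

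Finally, we show why $\overline E$ is not always the answer. Let $\Gamma$ be a discrete memoryless broadcast channel with $q\ge2$ inputs and $k-1\ge1$ receivers, and fix positive integers $m_1,\ldots,m_{k-1}$. Let $\mathrm P_\Gamma(n)$ be the largest average probability that all receivers decode after $n$ uses, when receiver $j$ has $m_j^n$ private messages. Let $G=\lim_n-\frac1n\log\mathrm P_\Gamma(n)$.

**Theorem 7.** *For every such channel and every $\epsilon>0$, there are an explicit $k$-user instance and an admissible $z$ with*
$$\log q+G-\epsilon\le E(z)\le\log q+G,\qquad \overline E(z)\ge\log q-\log\mathrm P_\Gamma(1)-\epsilon.$$
*In particular, $E(z)<\overline E(z)$ for some two-user instance.*

The proof is in Appendix C. Two consequences follow.

First, decoder memory can strictly improve the exponent, although it does not enlarge $\mathcal R$.

Second, $G=0$ exactly when $(\log m_j)_j$ lies in the capacity region of $\Gamma$, by the exponentially strong converse of Kosut and Kliewer [17]. An unrestricted formula for three users would therefore also characterize the two-receiver broadcast capacity region. For that problem Marton's inner bound has been shown not to be tight [18], and the characterization in [19] uses auxiliaries of unbounded size.

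## IV. Proof of the General Bounds (Theorem 3)

### A. Preliminaries

Fix a code with $\mathrm P_{\mathrm c}>0$, and put $E_n=-\frac1n\log\mathrm P_{\mathrm c}$. In the converse proofs, all random variables have the law conditioned on success. Then
$$nE_n=\mathsf D(X^n\mathbf Y^n\|P).\tag{19}$$
Let $U_{j,i}=\phi_{j,i}(S_{[j]},Y_j^{i-1},\cdot)\in\mathcal U_j$. Let $T$ be independent and uniform on $[n]$, and let $Q$ be the law of $(X,\mathbf U,\mathbf Y):=(X_T,\mathbf U_T,\mathbf Y_T)$. Then $Q\in\mathcal Q$, and $\delta_j\le D_j$ for all $j$.

### B. Converse

The pair $(X^n,\mathbf Y^{i-1})$ determines $\mathbf U_i$. The chain rule and (1) therefore give
$$nE_n=\sum_i\big[\mathsf D(X_i|X^{i-1}\|P)+\mathsf D(\mathbf Y_i|X^n\mathbf Y^{i-1}\|W)\big]\ge nC.$$
Since $S_{[j]}$ is a function of $X^n$ with entropy at most $nR_j$,
$$\begin{aligned}n(E_n+R_j)&\ge\mathsf D(X^nY_{[j]}^n|S_{[j]}\|P)+\mathsf D(Y_{>j}^n|X^nY_{[j]}^n\|P)\\&=\sum_i\mathsf D(X_iY_{[j],i}|S_{[j]}X^{i-1}Y_{[j]}^{i-1}\|P)+\sum_i\mathsf D(Y_{>j,i}|X^nY_{[j]}^nY_{>j}^{i-1}\|P).\end{aligned}$$
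The conditioning in the first sum determines $U_{[j],i}$. That in the second determines $(X_i,Y_{[j],i},\mathbf U_i)$. By (1) and (11), the right side is at least $n(C+I_j-L_j)$. These $k+1$ inequalities give $E_n\ge\underline E(z)$.

### C. Achievability

By admissibility, some law in $\mathcal Q$ has, for each $j$, either $\delta_j<D_j$ or $\delta_j=0$. Mixing a small amount of it into a minimizer of (8) gives another law with this property. By continuity, it suffices to achieve $C+\Delta$, where $\Delta=\max_j[I_j-R_j]^+$, for every $Q$ with this property.

Fix a small $\epsilon>0$ and put $I_0=0$. Use a tree codebook of strategy sequences whose $j$th index has $\lceil n(I_j-I_{j-1}+\epsilon)/\log2\rceil$ bits. Consider the auxiliary law under which $X^n\sim Q_X^n$, the encoder selects $\mathbf U^n$, and $\mathbf Y^n$ is drawn through $Q_{\mathbf Y|X\mathbf U}$. The covering lemma, applied layer by layer, and the conditional typicality lemma [20, Chs. 2–3] give a deterministic codebook and encoder for which $(X^n,\mathbf U^n,\mathbf Y^n)$ is $\epsilon$-typical for $Q$ with probability tending to one.

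Typicality here is robust typicality, so letters of probability zero do not occur. On the typical event all distortion levels are therefore met. On the same event, the likelihood ratio of the auxiliary law to the true law is at most $\exp(n(C+K\epsilon))$. For large $n$, the event thus has true probability at least $\frac12\exp(-n(C+K\epsilon))$.

Concatenate the indices in order and pad with zeros. Do not send the first
$$\ell_0=\lceil n(\Delta+k\epsilon)/\log2\rceil+2k$$
bits, and let link $j$ carry the next $\lfloor nr_j/\log2\rfloor$ bits in turn. Since $I_j\le R_j+\Delta$, the unsent bits and $S_{[j]}$ together contain the first $j$ indices. All decoders substitute one fixed string for the unsent bits. The best such string retains at least a fraction $2^{-\ell_0}$ of the success probability. Letting $n\to\infty$ and then $\epsilon\to0$ gives $E(z)\le C+\Delta$. ∎

## V. Proof of Exactness near the Boundary (Theorem 5)

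### A. Preliminaries

The first lemma shows that only small multipliers matter near $z^0$.

**Lemma 8.** *Suppose every normal at $z^0$ has positive dispersion. Let $z_m\to z^0$, and let $\xi_m=t_m\nu_m\in\Xi$, with $\|\nu_m\|_1=1$, satisfy $\Omega(\xi_m)>\xi_m\cdot z_m$. Then $t_m\to0$, and every limit point of $\nu_m$ is a normal at $z^0$.*

*Proof.* The functions $h$ and $\Omega$ are continuous and concave. Also $\Omega(0)=0$ and $\Omega(t\nu)\le th(\nu)$. Hence $t_m>0$ and $h(\nu_m)>\nu_m\cdot z_m$, so every limit point $\nu$ is a normal.

Suppose that $t_m\ge\tau\in(0,1]$ and $\nu_m\to\nu$ along a subsequence. Concavity gives $\Omega(\tau\nu_m)>\tau\nu_m\cdot z_m$, and so $\Omega(\tau\nu)\ge\tau h(\nu)$.

Now take $Q$ and $\jmath$ from Definition 2, and set $Q_\epsilon=Q\cdot(1-\epsilon(\jmath-\mathbb E\jmath))$. The chain rule gives $C(Q_\epsilon)\le\mathsf D(Q_\epsilon\|Q)=O(\epsilon^2)$. Differentiating the other terms of (12) gives
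$$\Omega(\tau\nu)\le\tau h(\nu)-\tau\epsilon\operatorname{Var}\jmath+O(\epsilon^2).$$
This is a contradiction for small $\epsilon>0$. ∎

For a set $\mathcal A$ of strategy tuples, let $\mathcal A_j$ be the set of their prefixes of length $j$. The next lemma is proved in Appendix A.

**Lemma 9.** *Let $\nu$ be regular. There is $\gamma>0$ such that, for all $(t,\nu')$ close enough to $(0,\nu)$ with $t>0$, and $\xi=t\nu'$, there are strictly positive kernels $B_j(x|u_{[j]})$, $0\le j\le k$, and a set $\mathcal A$ with the following properties. First, for all $x,\mathbf u$,*
$$\sum_{j=0}^k\rho_j\log\frac{B_j(x|u_{[j]})}{P_X(x)}+g_\lambda(x,\mathbf u)\ge\Omega(\xi)+t\gamma\,1\{\mathbf u\notin\mathcal A\}.\tag{20}$$
*Second, for $1\le j<k$ and $u_{[j]}\in\mathcal A_j$, let $M$ be the matrix with rows $B_{j+1}(\cdot|u_{[j+1]})$, indexed by the extensions of $u_{[j]}$ in $\mathcal A_{j+1}$. Then*
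$$\|aM\|_2\ge\gamma\|a\|_2\quad\text{for every row vector }a.\tag{21}$$

We also need a strong data processing inequality that tolerates an error in the output law.

**Lemma 10.** *Let $W'$ be a channel from $\mathcal X$ to $\mathcal Y$ with all entries at least $w\in(0,1)$. For all pmfs $\pi,B$ on $\mathcal X$ and $\sigma$ on $\mathcal Y$,*
$$\mathsf D(\sigma\|BW')\le(1-w)\mathsf D(\pi\|B)+K\|\sigma-\pi W'\|_1^2,$$
*where $K$ depends only on $w$ and $|\mathcal Y|$.*

*Proof.* Write $W'=(1-w)W''+w\mathsf u$, where $\mathsf u$ is uniform on $\mathcal Y$ and $W''$ is a channel. Put $\eta=\sigma-\pi W'$.

If $\|\eta\|_1\le w/|\mathcal Y|$, then $\mathsf u+\eta/w$ is a pmf and $\sigma=(1-w)\pi W''+w(\mathsf u+\eta/w)$. Joint convexity, data processing and $\mathsf D\le\chi^2$ bound the left side by $(1-w)\mathsf D(\pi\|B)+|\mathcal Y|\|\eta\|_1^2/w$.

Otherwise the left side is at most $\log(1/w)\le K\|\eta\|_1^2$. ∎

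### B. Proof Steps

The central step is the following converse.

**Lemma 11.** *Suppose $W>0$ on $\mathcal X\times\mathcal Y$ and $\nu$ is regular. For all $(t,\nu')$ close enough to $(0,\nu)$ with $t>0$, every code operating at any $z$ satisfies $E_n\ge\Omega(t\nu')-t\nu'\cdot z$.*

*Proof.* Put $\xi=(\rho,\lambda)=t\nu'$, take $B_j$ and $\mathcal A$ from Lemma 9, and use the conditioned law of Section IV-A. The constants $K$ do not depend on $(t,\nu')$.

*Step 1: single-letterization.* For $j\in[k]$ let
$$V_j=(T,S_{[j]},\mathbf Y^{T-1},X_{T+1}^n).$$
Then $V_{j+1}$ determines $V_j$, and $(T,S_{[j]},\mathbf Y^{T-1})$ determines $U_{[j]}$. Expand in reverse time order, and apply (1) and the Csiszár sum identity [20, Ch. 2]:
$$\begin{aligned}\mathsf D(X^n|S_{[j]}\|P)&=n\mathsf D(X|V_j\|P_X)-\sum_iI(X_i;\mathbf Y^{i-1}|S_{[j]}X_{i+1}^n)\\&=n\mathsf D(X|V_j\|P_X)-\sum_iI(\mathbf Y_i;X_{i+1}^n|S_{[j]}\mathbf Y^{i-1})\\&\ge n\big[\mathsf D(X|V_j\|P_X)-I(\mathbf Y;V_j|U_{[j]})\big].\end{aligned}$$
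The last line uses $H(\mathbf Y|T,S_{[j]},\mathbf Y^{T-1})\le H(\mathbf Y|U_{[j]})$. We also have
$$\mathsf D(X^n\|P)\ge n\mathsf D(X\|P),\qquad \mathsf D(\mathbf Y^n|X^n\|P)\ge n\mathsf D(\mathbf Y|XV_k\|W).$$
By (19) and $nR_j\ge I(X^n;S_{[j]})$,
$$n\Big(E_n+\sum_{j=1}^k\rho_jR_j\Big)\ge\rho_0\mathsf D(X^n\|P)+\sum_{j=1}^k\rho_j\mathsf D(X^n|S_{[j]}\|P)+\mathsf D(\mathbf Y^n|X^n\|P).$$
Define the finite nonnegative numbers
$$a_j=\mathsf D(X|V_j\|B_j),\qquad b=\mathsf D(\mathbf Y|XV_k\|\widetilde W),\qquad p=\Pr\{\mathbf U\notin\mathcal A\}.$$
Then $\mathsf D(X|V_j\|P_X)=a_j+\mathbb E\log(B_j/P_X)$ and $\mathsf D(X\|P)\ge\mathbb E\log(B_0/P_X)$. Combining these facts with $\delta_j\le D_j$, (14) and (20) gives
$$E_n+\xi\cdot z-\Omega(\xi)\ge b+t\gamma p+\sum_{j=1}^k\rho_j\big[a_j-I(\mathbf Y;V_j|U_{[j]})\big].\tag{22}$$
It remains to show that the positive terms dominate the mutual informations.

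*Step 2: channels that depend only on the first $j$ strategies.* We construct $\mathcal X\times\mathcal Y$ matrices $W_j=W_j(u_{[j]})$ by downward induction, starting from $W_k=\widetilde W$. For $j<k$ and $u_{[j]}\notin\mathcal A_j$, put $W_j=W$. For $u_{[j]}\in\mathcal A_j$, take $M$ from Lemma 9, let $H$ have the corresponding rows $B_{j+1}(W_{j+1}-W)$, and put
$$W_j=W+M^\top(MM^\top)^{-1}H.$$
Then $MW_j=MW+H$, that is,
$$B_{j+1}(W_{j+1}-W_j)=0\qquad\text{whenever }u_{[j+1]}\in\mathcal A_{j+1}.\tag{23}$$
The rows of $H$ sum to zero, so those of $W_j$ sum to one. By (13), (21) and induction, all entries of $W_j-W$ are at most $Kt$ in absolute value. For small $t$, each $W_j$ is therefore a channel with entries at least $w:=\frac12\min W$.

*Step 3: these channels nearly explain $\mathbf Y$.* Let $\pi_j$ and $\sigma_j$ be the conditional laws of $X$ and of $\mathbf Y$ given $V_j$. Put $\eta_j=\sigma_j-\pi_jW_j(U_{[j]})$. Pinsker's and Jensen's inequalities give $\mathbb E\|\eta_k\|_1^2\le2b$. For $j<k$, the tower property gives
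$$\eta_j=\mathbb E\big[\eta_{j+1}+\pi_{j+1}(W_{j+1}-W_j)\,\big|\,V_j\big].$$
If $U_{[j+1]}\in\mathcal A_{j+1}$, then by (23) the second term equals $(\pi_{j+1}-B_{j+1})(W_{j+1}-W_j)$. Its norm is then at most $Kt\|\pi_{j+1}-B_{j+1}\|_1$. The complementary event has probability at most $p$, and on it the norm is at most $Kt$. By Pinsker's inequality and induction,
$$\mathbb E\|\eta_j\|_1^2\le K\Big(b+t^2p+t^2\sum_{l\ge2}a_l\Big),\qquad j\in[k].\tag{24}$$

*Step 4: contraction.* Since $B_jW_j$ depends only on $U_{[j]}$, (1) and Lemma 10 give
$$I(\mathbf Y;V_j|U_{[j]})\le\mathbb E\,\mathsf D(\sigma_j\|B_jW_j)\le(1-w)a_j+K\,\mathbb E\|\eta_j\|_1^2.$$
Insert this and (24) into (22), and use $\sum_{j\ge1}\rho_j\le t$:
$$E_n+\xi\cdot z-\Omega(\xi)\ge(1-Kt)b+(t\gamma-Kt^3)p+\sum_{l\ge2}(w\rho_l-Kt^3)a_l.$$
For $\nu'$ near $\nu$ and $l\ge2$, we have $\rho_l\ge t\alpha_l/2>0$. All coefficients are therefore nonnegative for small $t$. ∎

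*Proof of Theorem 5.* For (i), let $z_m\to z^0$ be as in the statement, with $m\ge2$. By Lemma 2(i), choose $\xi_m=t_m\nu_m$ with
$$\Omega(\xi_m)-\xi_m\cdot z_m\ge(1-1/m)\overline E(z_m)>0.$$
By (16), $(1-1/m)\overline E(z_m)\le(1+t_m)\underline E(z_m)$. Lemma 8 gives $t_m\to0$, which proves (i).

If the converse in (ii) failed, there would be points $z_m\to z^0$ and codes, of lengths $n_m$, with $E_{n_m}<\overline E(z_m)$. Lemma 2(i) would give $\xi_m=t_m\nu_m$ with
$$\Omega(\xi_m)-\xi_m\cdot z_m>E_{n_m}\ge0.$$
By Lemma 8, along a subsequence $(t_m,\nu_m)\to(0,\nu)$ for a normal $\nu$, which is regular. This contradicts Lemma 11. Theorem 3 supplies achievability. ∎

## VI. Proof of Properties of the Exponents (Lemma 2)

### A. Proof of Claim (i)

The supremum over $\xi\in\Xi$ of
$$C+\sum_j\rho_j(I_j-R_j)+\sum_j\lambda_j(\delta_j-D_j)$$
equals the objective of (8) if $Q$ is feasible, and is infinite otherwise. The expression is affine in $\xi$. By (10), it is continuous and convex on the compact set $\mathcal Q$. Sion's minimax theorem [21] gives the claim.

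### B. Proof of Claim (ii)

We may assume $\underline E(z)<\infty$. Let $Q$ attain it. Then
$$0\le L_j\le I(\mathbf Y;\mathbf U|X)\le C\le\underline E(z),$$
and hence
$$\Omega(\xi)-\xi\cdot z\le C+\sum_{j\ge1}\rho_j(I_j-L_j-R_j)+\sum_{j\ge1}\rho_jL_j\le\Big(1+\sum_{j\ge1}\rho_j\Big)\underline E(z).$$
Claim (i) now gives $\overline E\le2\underline E$. Finally, $C=0$ exactly when $Q=P_XQ_{\mathbf U|X}W$. Thus $\overline E(z)=0$ is equivalent to (4).

### C. Proof of Claim (iii)

Partition $[k]$ into maximal intervals $J$ on which $R_j$ is constant. Condition (17) gives $W=\prod_JP_{Y_J|X}$. Given $Q\in\mathcal Q$, set
$$Q'=Q_{X\mathbf U}\prod_JQ_{Y_J|XU_J}\in\mathcal Q.$$
This law has the same $I_j$ and $\delta_j$ as $Q$, and
$$C(Q')=\mathsf D(X\|P)+\sum_J\mathsf D(Y_J|XU_J\|P_{Y_J|X}).$$
Expand $C(Q)$ over the intervals by the chain rule, and drop conditioning by (1). This gives $C(Q)\ge C(Q')$.

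If $j$ is the right endpoint of an interval, the same expansion applies to (11), because the term for $Y_J$ is always conditioned on $U_J$. It gives
$$C(Q)+I_j-L_j(Q)\ge C(Q')+I_j.$$
Since $I_j$ is nondecreasing in $j$, the maximum in (8) is attained at a right endpoint. Hence the objective of (8) at $Q'$ is at most that of (9) at $Q$.

### D. Proof of Claim (iv)

Let $Q$ attain $\underline E:=\underline E(z)<\infty$. Put $\psi(j)=\mathsf D(X|U_{[j]}\|P)$ and interpolate linearly on $[1,k]$. The function $\psi$ is nondecreasing, and (11) gives $\psi(j)\le R_j+\underline E$.

Let $\tau_j\ge j$ be the largest point of $[1,k]$ with $\psi(\tau_j)\le R_j+\underline E$. With $\Theta$ independent and uniform on $[0,1)$, define
$$N_j=\lfloor\tau_j+\Theta\rfloor,\qquad A_j=(N_1,\ldots,N_k,U_{[N_j]}),\qquad \hat X_j=U_j(Y_j).$$
The $N_j$ are nondecreasing, with $j\le N_j\le k$, and
$$\mathsf D(X|A_{[j]}\|P)=\psi(\tau_j)=\min\{\psi(k),R_j+\underline E\}.$$
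It follows that $\mathsf D(X|A_1\|P)\le r_1+\underline E$ and $I(X;A_j|A_{[j-1]})\le r_j$ for $j\ge2$. The first two terms of (6) sum to $C\le\underline E$.

Jensen's inequality gives $-\log\mathbb E\exp(-\theta\omega_Q)\le\theta\,\mathbb E\omega_Q$. The numerator of (5) is therefore at most $\theta(1+\mu\alpha_1)\underline E$. The denominator exceeds $2\theta(1+\mu\alpha_1)$, so $F\le\underline E/2$. ∎

## VII. Conclusion

At admissible points, the convex program (8) is the exact strong converse exponent under the Markov condition (17). For positive $W$, it is also exact near regular boundary points of positive dispersion. It is always within a factor of two of the true exponent.

We have not determined the exponent for dependent side information far from the boundary or near irregular points, and the neighborhood in Theorem 5 is not explicit. Theorem 7 shows that a general answer must account for channel coding through the side information, including broadcast coding when $k\ge3$. The unrestricted two-user problem is the natural next case.

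## Appendix

### A. Proof of Lemma 9

Let $\Omega_g$ be the minimum in (15) with an arbitrary real function $g$ in place of $g_\lambda$. We first show that there are strictly positive kernels with
$$\sum_{j=0}^k\rho_j\log\frac{B_j(x|u_{[j]})}{P_X(x)}+g(x,\mathbf u)\ge\Omega_g\quad\text{for all }x,\mathbf u.\tag{25}$$
We have $\mathsf D(X|U_{[j]}\|P)=\sup_{B_j>0}\mathbb E\log(B_j/P_X)$, and this expectation is linear in $Q$ and concave in $B_j$. By Sion's theorem, $\Omega_g$ is the supremum over the kernels of the minimum over $(x,\mathbf u)$ of the left side of (25).

Each term on that side is bounded above. Along a maximizing sequence, each term is therefore also bounded below, so the kernels with $\rho_j>0$ have a strictly positive limit point. Take $B_j=P_X$ when $\rho_j=0$. This proves (25).

Averaging (25) under a minimizer $Q$ gives $\sum_j\rho_j\mathsf D(X|U_{[j]}\|B_j)\le0$. Hence $B_j=Q_{X|U_{[j]}}$ on the support of $U_{[j]}$ whenever $\rho_j>0$.

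Below, limits are taken as $(t,\nu')\to(0,\nu)$. By (13), $g_\lambda/t\to c_\nu$.

*Case (A).* Let $Q^0$ be the law of $(X,\mathbf U)$ under the optimal test channel, and let $\mathcal A$ be the support of $\mathbf U$. Apply (25) with
$$g=g_\lambda-t\gamma\,1\{\mathbf u\notin\mathcal A\},$$
and let $Q$ be a minimizer. The objective equals
$$\mathsf D(X\|P)+t\Big[\sum_j\alpha_j'I_j+\mathbb E\,g/t\Big].$$
Comparison with $X\sim P_X$ and constant $\mathbf U$ shows that $Q_X\to P_X$. Moreover, $Q_{\mathbf U|X}$ solves (18) with data $(Q_X,\alpha',g/t)$. For small fixed $\gamma$, condition (A) forces $\mathbf U\in\mathcal A$ under $Q$. Thus $\Omega_g\ge\Omega(\xi)$, which proves (20).

Comparison with $Q_XQ^0_{\mathbf U|X}$ shows that every limit point of $Q$ is optimal for $\nu$. By uniqueness, $Q\to Q^0$. Hence $B_j\to Q^0_{X|U_{[j]}}$ on $\mathcal A_j$ for $j\ge2$. After decreasing $\gamma$, (21) follows once we show that the limiting rows are linearly independent.

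Suppose they are not. Then for some $u_{[j]}\in\mathcal A_j$ there is a nonzero vector $a$, indexed by its extensions, with
$$\sum_{u_{j+1}}a(u_{j+1})Q^0(x,u_{[j]},u_{j+1})=0\quad\text{for all }x.$$
For every $\mathbf u$ extending $u_{[j]}$, multiply $Q^0(x,\mathbf u)$ by $1+\epsilon a(u_{j+1})$. This preserves the law of $(X,U_{[j]})$ and every posterior $Q^0_{X|U_{[l]}}$ with $l>j$. The objective of (18) is therefore affine in $\epsilon$ near zero. It is minimal at zero, so it is constant. This contradicts uniqueness.

*Case (B).* Apply (25) with $g=g_\lambda$. We have $0\le\Omega(\xi),g_\lambda\le Kt$, and the terms with $j=1,2$ are at most $Kt$. Hence $\log(B_0/P_X)\ge-Kt$. Since $B_0$ and $P_X$ are pmfs, $|\log(B_0/P_X)|\le Kt$. Then (25) also gives $|\rho_1\log(B_1/P_X)|\le Kt$. Define
$$\widetilde B(x|\mathbf u)=P_X(x)\exp\Big\{\frac1{\rho_2}\Big[\Omega(\xi)-\sum_{j=0}^1\rho_j\log\frac{B_j(x|u_{[j]})}{P_X(x)}-g_\lambda(x,\mathbf u)\Big]\Big\}.$$
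By (25), $\widetilde B\le B_2$, so $\zeta(\mathbf u):=\sum_x\widetilde B(x|\mathbf u)\le1$. Replace $B_2$ by $\widetilde B/\zeta$. The left side of (20) becomes $\Omega(\xi)-\rho_2\log\zeta(\mathbf u)$. Thus (20) holds with
$$\mathcal A=\{\mathbf u:-\rho_2\log\zeta(\mathbf u)<t\gamma\}.$$

Suppose no $\gamma$ satisfies the lemma. Then (21) fails along a sequence with $\gamma\to0$ and $(t,\nu')\to(0,\nu)$. We may assume it fails for a fixed $u_1$ with a fixed set $\mathcal S$ of extensions. Since $\rho_2/t\to\alpha_2>0$, the bounds above give a subsequence on which
$$\widetilde B(x|u_1,u)\to f(x)v_u(x),\qquad 0<f(x)<\infty,$$
and $\zeta(u_1,u)\to1$ for $u\in\mathcal S$.

The limiting rows $(f(x)v_u(x))_x$, $u\in\mathcal S$, are linearly dependent, and each sums to one. A minimal dependent family has at most $|\mathcal X|+1$ members, and its coefficients sum to zero. Dividing by $f$ gives an affine dependence among the corresponding $v_u$, contradicting (B). ∎

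### B. Proof of Corollary 6

Fix a set $\mathcal S$ of $m$ strategies, where $2\le m\le|\mathcal X|+1$, and distinct letters $x_1,\ldots,x_{m-1}$. Form the $m\times m$ matrix with a row of ones and the rows $(v_u(x_l))_{u\in\mathcal S}$. Its determinant is
$$\sum_{\iota}\pm\exp\Big(-s\sum_{l=1}^{m-1}\bar d_2(x_l,\iota(l))\Big),$$
where $\iota$ ranges over the injections $[m-1]\to\mathcal S$.

For $\iota\ne\iota'$, the difference of the two inner sums is a polynomial in $(W,d_2)$. To see that it is not identically zero, choose $l$ and $y_2$ with $\iota(l)(y_2)\ne\iota'(l)(y_2)$. Concentrate $W(\cdot|x_l)$ on a point of $\mathcal Y$ with second coordinate $y_2$, and let $d_2$ be the indicator of $(x_l,\iota(l)(y_2))$. The difference then equals one.

Outside a null set, the inner sums are therefore distinct. The determinant is then a nontrivial real exponential sum in $s$, so it has finitely many real zeros. Let $\Sigma$ be the union of these zeros over the finitely many sets $\mathcal S$. Condition (B) holds for $s\notin\Sigma$, and Theorem 5(ii) applies. ∎

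### C. Proof of Theorem 7

*Construction.* Choose an integer $p\ge1$ with $p^{-1}\log(2q^2)\le\epsilon$, and put $N=q^{p+1}$. Take independent uniform variables
$$X^{(j)}\in[m_j]\ \ (j<k),\qquad Z=(Z_a',Z_a'')_{a\in[q]}\in[N]^{2q},\qquad A\in[q].$$
The source is $X=(X^{(1)},\ldots,X^{(k-1)},Z)$. Let $Y_{[k-1]}$ be the output of $\Gamma$ with input $A$, and let $Y_k=(A,Z_A'')$.

User $j<k$ reproduces $X^{(j)}$ under Hamming distortion. User $k$ outputs a triple in $[q]\times[N]^2$. Its distortion is zero if the triple equals $(a,Z_a',Z_a'')$ for some $a$, and one otherwise. Set all $D_j=0$, $r_j=0$ for $j<k$, and $r_k=\log(qN)$. This point is admissible.

*Achievability.* Divide $n=\ell b$ letters into $b$ blocks of length $\ell$. The encoder chooses a sequence $a^n$. In each block but the last, it is the codeword of an optimal length-$\ell$ broadcast code whose messages are the components $X^{(j)}$ of the next block. The encoder sends $(a_i,Z'_{a_i,i})_{i\in[n]}$ on link $k$.

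Given $X^n$, the event $A^n=a^n$ has probability $q^{-n}$. On this event user $k$ succeeds, and the other users observe the broadcast codewords through $\Gamma$. They guess the first block and decode each later block from the side information in the preceding one. Thus
$$\mathrm P_{\mathrm c}\ge q^{-n}\,\mathrm P_\Gamma(\ell)^{b-1}\prod_{j<k}m_j^{-\ell}.$$
Letting $b\to\infty$ and then $\ell\to\infty$ gives $E\le\log q+G$.

*Converse.* For a strategy $u\in\mathcal U_k$, let $\chi(Z,u)$ count the letters $a$ for which $u(a,Z_a'')$ has zero distortion. For each $a$, this event has probability at most $1/N$.

Split the event according to the index that the output names. The part where it names $a$ depends only on $(Z_a',Z_a'')$, so these parts are independent across $a$. The part where it names another index has probability at most $1/N^2$. Therefore
$$\Pr\{\chi\ge1\}\le\frac qN,\qquad\Pr\{\chi\ge2\}\le\frac{q+\binom q2}{N^2}\le\frac{q^2}{N^2},$$
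and so
$$\mathbb E\chi^p\le\frac qN+\frac{q^{p+2}}{N^2}=\frac{2q}N.$$

Fix a code and a value $s$ of $S_k$. Let $\Lambda_{s,i}(Z^i)$ count the sequences $a^i$ for which user $k$, given $s$ and $A^i=a^i$, has zero distortion through time $i$. Given $Z^{i-1}$, the variable $\Lambda_{s,i}$ is a sum of $\Lambda_{s,i-1}$ terms of the form $\chi(Z_i,u)$ with fixed strategies $u$. Minkowski's inequality gives
$$\mathbb E[\Lambda_{s,i}^p\,|\,Z^{i-1}]\le\frac{2q}N\Lambda_{s,i-1}^p.$$
There are at most $(qN)^n$ messages, so
$$\mathbb E\max_s\Lambda_{s,n}\le\Big(\sum_s\mathbb E\Lambda_{s,n}^p\Big)^{1/p}\le(2q^2)^{n/p}\le\exp(n\epsilon).$$

The users $j<k$ receive no message. Given $X^n$, the success probability is therefore at most
$$q^{-n}\cdot\max_s\Lambda_{s,n}\cdot\max_{a^n}\Gamma^n\big(\text{all users }j<k\text{ are correct}\,\big|\,a^n\big).$$
The last factor depends only on the components $X^{(j)}$, so it is independent of $Z^n$. Its mean is the success probability of a broadcast code, and is at most $\mathrm P_\Gamma(n)$. This proves $E\ge\log q+G-\epsilon$.

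If the decoders ignore past side information, the last factor is a product over time, with mean at most $\mathrm P_\Gamma(1)^n$. By Theorem 3 such decoders achieve $\overline E$, so
$$\overline E\ge\log q-\log\mathrm P_\Gamma(1)-\epsilon.$$

Finally, take $k=2$, $m_1=2$, and a channel with positive entries and capacity greater than $\log2$. Then $G=0$ and $\mathrm P_\Gamma(1)<1$, so $E<\overline E$ for small $\epsilon$. ∎

## References

[1] L. Zhou and A. Hero, "Exponential strong converse for successive refinement with causal decoder side information," arXiv:1901.01356, 2019.

[2] A. Maor and N. Merhav, "On successive refinement with causal side information at the decoders," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] T. Weissman and A. El Gamal, "Source coding with limited-look-ahead side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

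[5] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[6] Y. Oohama, "Exponential strong converse for source coding with side information at the decoder," *Entropy*, vol. 20, 2018.

[7] W. Gu and M. Effros, "A strong converse for a collection of network source coding problems," in *Proc. IEEE ISIT*, 2009.

[8] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," arXiv:1805.04625.

[9] D. Takeuchi and S. Watanabe, "Tight exponential strong converse for source coding problem with encoded side information," arXiv:2209.10275.

[10] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv:2504.16380.

[11] H. Wu and H. Joudeh, "Strong converse exponent for remote lossy source coding," arXiv:2501.14620.

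[12] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Dev.*, vol. 2, 1958.

[13] B. Rimoldi, "Successive refinement of information: Characterization of the achievable rates," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[14] V. Kostina and E. Tuncel, "Successive refinement of abstract sources," arXiv:1707.09567.

[15] V. Kostina and S. Verdú, "Nonasymptotic noisy lossy source coding," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[16] O. Gossner, P. Hernández and A. Neyman, "Optimal use of communication resources," *Econometrica*, vol. 74, 2006.

[17] O. Kosut and J. Kliewer, "Strong converses are just edge removal properties," arXiv:1706.08172.

[18] M. Huang, Y. Liu and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869.

[19] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853.

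[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[21] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
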